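# Exogenous Block MDPs with a Bounded Number of Controllable States Have Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Block MDP, an agent controls a small Markov decision process that it sees only through observations contaminated by temporally correlated noise. Published polynomial guarantees for this model require nearly deterministic dynamics, additional representation assumptions, or a simulator that can be reset. This paper removes these requirements whenever the number $S$ of controllable states per time step is bounded. Given a class $\Phi$ that contains the true decoder, our algorithm finds an $\epsilon$-optimal policy from $(2AH/\epsilon)^{f(S)}\log(2|\Phi|)\log(2/\delta)$ ordinary episodes, where $A$ is the number of actions, $H$ is the horizon, and $\delta$ is the failure probability. The exponent depends on $S$ alone. The controllable dynamics may be stochastic and time-varying, and the noise need not mix or be Markovian. The algorithm builds a hierarchy of partitions of the controllable states, each defined by experiments that use the one before. The central result is that $S(2S+1)$ refinements suffice for exploration, however long the horizon. The exponent grows rapidly with $S$, and we do not obtain a bound that is also polynomial in $S$.

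## 1 Introduction

Much of what an agent perceives has no bearing on its task. A robot's camera records the position of its arm, but it also records the weather and the people walking past. We would like the cost of learning to depend on the part of the world that the agent controls, even when nobody has identified that part in advance.

Efroni, Misra, Krishnamurthy, Agarwal, and Langford (2022) formalized this goal as the Exogenous Block MDP (Ex-BMDP). An *endogenous* state responds to the agent's actions, an *exogenous* process evolves independently, and each observation is generated from both. The learner knows only that some member of a class $\Phi$ recovers the endogenous state from the observation. The basic question is whether polynomially many episodes suffice.

Previous work gives a positive answer under several restrictions. The PPE algorithm of Efroni, Misra, et al. requires the endogenous transitions and initial state to be nearly deterministic. Levine, Stone, and Zhang (2025) learn from a single trajectory, but they assume deterministic dynamics and noise that mixes. Efroni, Foster, et al. (2022) allow stochastic dynamics when the endogenous state is a subset of the observed coordinates. Xie et al. (2023) allow general observations but need a Bellman complete class of value functions. The closest result is that of Mhammedi, Foster, and Rakhlin (2024), who obtain a fully polynomial bound by resetting the environment to previously visited states. Without such help, the generic method is importance sampling of whole trajectories, at a cost proportional to $A^H$ (Kearns, Mansour, & Ng, 1999).

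This paper proves that the answer is yes for every fixed number of endogenous states, with none of these restrictions. Three issues must be resolved.

The first issue is how to use feedback without becoming entangled with the noise. A policy that relies on a learned decoder makes mistakes that depend on the exogenous process, and these mistakes bias later experiments. We define a hierarchy of partitions of the *true* states. The cell containing the current state can be learned to any desired accuracy, regardless of how the agent arrived there. Each level of the hierarchy multiplies the cost by a polynomial.

The second issue is what to measure before any reward has been seen. We use the values of zero-sum games derived from the linear program for an MDP. A saddle point for the true states remains a saddle point against an opponent who sees the noise, and this makes the values learnable.

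The third issue, and the main one, is how many levels are needed. If the number of levels grows with the horizon, then so does the exponent of the sample complexity. We prove that $S(2S+1)$ refinements are enough.

Section 2 gives the model and states the theorem. Section 3 defines the hierarchy, and Section 4 bounds its depth. Neither of these two sections involves any statistics. Section 5 presents the learning algorithm, and Section 6 discusses its limitations.

## 2 Formal Definitions

### 2.1 Exogenous Block MDPs

The endogenous states, which we simply call *states*, are arranged in layers $0,\dots,H$. We write $|u|$ for the layer of state $u$.

- Layer 0 contains a single dummy state $o$, whose transition supplies the initial distribution. Every other layer contains at most $S$ states, numbered from $\{1,\dots,S\}$.
- There are $A$ actions. Action $a$ in state $s$ leads to a state of the next layer with unknown probability $T(s'|s,a)$.
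- At the start of each episode, a table $g$ is drawn from a fixed unknown distribution, independently of the randomness in the transitions. It assigns an observation to every state. In state $s_t$ the agent sees only $x_t=g(s_t)$.
- The learner is given a finite class $\Phi$ of maps from observations to $\{1,\dots,S\}$. For some $\phi^*\in\Phi$, the value $\phi^*(g(s))$ is always the number of $s$.
- In layers $1,\dots,H$ the agent receives a reward in $[0,1]$, whose distribution depends on the current observation and action.

The usual Ex-BMDP is a special case. To obtain $g$, draw the exogenous trajectory $\xi_1,\dots,\xi_H$ in advance, and then draw $g(s)$ from the emission distribution of $(s,\xi_{|s|})$.

A *latent policy* chooses its action from the current state and its own random bits. Let $J^*$ be the largest expected total reward of a latent policy. In the standard setting, where the mean reward depends only on the state and action, $J^*$ is optimal among all policies.

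We will repeatedly use the following consequence of the definitions.

**Independence Property.** Suppose that an arbitrary policy (the *roll-in*) is run until layer $t$, and a latent policy is started there. Given $s_t$, the subsequent states and actions are independent of $g$ and of the earlier history.

**Theorem 1.** *There is a function $f$, and an algorithm, with the following property. For every Ex-BMDP and all $\epsilon,\delta\in(0,1)$, the algorithm uses at most*
$$(2AH/\epsilon)^{f(S)}\,\log(2|\Phi|)\,\log(2/\delta)$$
*episodes, and with probability at least $1-\delta$ it returns a policy whose expected total reward is at least $J^*-\epsilon$.*

### 2.2 Cell Policies and Locks

Section 4.2 will fix an integer $G\ge 8$ that depends only on $S$. We measure all probabilities in powers of
$$U=\lceil GSAH/\epsilon\rceil^4 .$$
"Polynomial" will mean at most $U^{c}$, where $c$ depends only on $S$.

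For $|u|\le|v|$, let $K(u,v)$ be the largest probability with which any policy started in $u$ reaches $v$.

A *partition* $\mathcal P$ divides each layer into *cells*. A *cell policy* is a deterministic latent policy that is constant on each cell. Let $F(u,v)$ be the largest probability with which a cell policy started in $u$ reaches $v$. Then $F\le K$, with equality when $|v|\le|u|+1$. Refining the partition can only increase $F$. Since policies can be concatenated,
$$F(u,v)\ge F(u,s)F(s,v),\qquad K(u,v)\ge K(u,s)K(s,v). \tag{1}$$

**Definition 1.** For integers $r\ge e\ge 1$, a pair $(u,v)$ is an *$(e,r)$-lock* if $K(u,v)\ge U^{-e}$ and $F(u,v)<U^{-r}$.

Every lock has $|v|\ge|u|+2$. We say that $(s,z)$ is *inside* $(u,v)$ if $|u|\le|s|$ and $|z|\le|v|$.

**Definition 2.** A pair $(u,v)$ is *$(e,r)$-clean* if there is no $(e,r)$-lock $(s,z)$ inside it with $K(u,s)\ge U^{-e}$.

## 3 The Hierarchy of Partitions

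### 3.1 A Motivating Example

Suppose that each layer has two live states and one dead state. The two live states have different correct actions. A correct action leads to a random live state, and any other action leads to death. A fixed sequence of actions survives with exponentially small probability, so the agent must distinguish the live states.

Now suppose that its decoder occasionally fails when it is raining. Rain is then underrepresented among the survivors. In later experiments the weather appears to be controllable, and the next decoder may be trained to respond to it. If each such step multiplies the error by a constant, the final error is exponential in $H$.

The task is therefore to keep every chain of dependence between decoders short. The hierarchy below does this by refining all layers in parallel.

### 3.2 Two Games

Fix a partition. For each layer $t$, fix a *reference policy* $R_t$, which is a mixture of at most $U$ cell policies starting at $t$. Let $R(u,v)$ be the probability that $R_{|u|}$ reaches $v$ from $u$.

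**Definition 3.** For $t<h$, the *probe from $t$ to $h$* is the following latent policy. Draw a layer $j\in\{t,\dots,h-1\}$, an action $b$, and a bit $\sigma$, uniformly and independently. Run $R_t$ until layer $j$. If $\sigma=0$, start $R_j$ afresh. If $\sigma=1$, execute $b$ and then start $R_{j+1}$. Stop at layer $h$.

Let $\beta(u,v)$ be the probability that the probe from $|u|$ to $|v|$ leads from $u$ to $v$. When $|u|=|v|$, both $R(u,v)$ and $\beta(u,v)$ equal $\mathbf 1\{u=v\}$. A probe is a mixture of cell policies, so
$$R\le F,\qquad R/(2H)\le\beta\le F. \tag{2}$$

A maximizing player chooses nonnegative weights $w(s,b)$, and a minimizing player chooses nonnegative values $y(s)$, for $t\le|s|<h$. The values of $y$ on layer $h$ are fixed in advance. The payoff on one run of the probe is
$$\ell=2(h-t)\Big(\mathbf 1\{j=t,\sigma=0\}\,y(s_t)+A\,w(s_j,b)\big[\sigma\,y(s_{j+1})-(1-\sigma)\,y(s_j)\big]\Big). \tag{3}$$
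Its expectation has the form of the Lagrangian of the linear program for an MDP:
$$L=Y(u)+\sum_{t\le|s|<h}\ \sum_b w(s,b)\,R(u,s)\Big[\sum_{s'}T(s'|s,b)\,Y(s')-Y(s)\Big]. \tag{4}$$
We use this in two ways.

- **The value game.** Fix an action $a$ and a function $\chi$ from layer $h$ to $[0,1]$. Require $w\le U^G$ and $y\le 1$. Set $y=\chi$ on layer $h$, and require $w(\cdot,b)=0$ on layer $t$ for $b\ne a$. Then $E[\ell\mid s_t=u]=L$ with $Y=y$. Let $\mathrm{val}(u,a,\chi)=\max_w\min_y L$.

- **The goal game.** Fix a state $v$ in layer $h$ and a number $N$. Require $w\le N$ and $y\le U^G$, and set $y=1$ on layer $h$. Then $E[\ell\,\mathbf 1\{s_h=v\}\mid s_t=u]=L$ with $Y(s)=y(s)R(s,v)$. Let $W_N(u,v)=\max_w\min_y L$.

Both games have saddle points, because $L$ is affine in each player's choice and the choices range over boxes.

To bound these values, we use flows. A *flow* from $u$ is an array $m(s,b)\ge0$ with $\sum_b m(s,b)\le\mathrm{in}(s)$, where $\mathrm{in}$ is the indicator of $u$ on layer $t$ and $\mathrm{in}(s')=\sum_{s,b}m(s,b)T(s'|s,b)$ on later layers. If $w(s,b)R(u,s)=m(s,b)$, then collecting the coefficient of each $Y(s)\ge 0$ in (4) gives
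$$L\ge\sum_{|s|=h}\mathrm{in}(s)\,Y(s). \tag{5}$$

To *prune* a policy at threshold $\gamma$, propagate its state distribution forward from $u$, and discard the mass at any state whose inflow is less than $\gamma$. The result is a flow. At most $SH\gamma$ is discarded, and each *surviving* state has $K(u,s)\ge\mathrm{in}(s)\ge\gamma$.

**Lemma 1.** *Let $Q^\chi(u,a)$ be the largest expectation of $\chi(s_h)$ attainable after executing $a$ in $u$. Suppose that $R(u,s)\ge U^{-G}$ whenever $|s|<h$ and $K(u,s)\ge\gamma$. Then*
$$Q^\chi(u,a)-SH\gamma\le\mathrm{val}(u,a,\chi)\le Q^\chi(u,a).$$

**Proof:** For the lower bound, prune a policy attaining $Q^\chi(u,a)$ at threshold $\gamma$. The weights $m/R$ are admissible, so (5) applies. For the upper bound, let $y(u)=Q^\chi(u,a)$, and let $y$ be the optimal value function on later layers. Every bracket in (4) that has positive weight is then nonpositive. **Q.E.D.**

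**Lemma 2.** *(a) If a flow from $u$ satisfies $R(u,s)\ge1/N$ whenever $|s|<h$ and $m(s,b)>0$, then $W_N(u,v)\ge\mathrm{in}(v)$.*

*(b) If $R(s,v)\ge U^{-G}$ for every $s$ with $K(u,s)\ge\gamma$ and $K(s,v)\ge\gamma$, then $W_N(u,v)\le1+SAHN\gamma$.*

**Proof:** Part (a) follows from (5). For (b), the minimizing player can arrange that $Y(s)=\min\{K(s,v),\,U^GR(s,v)\}$. Since $K(\cdot,v)$ is an optimal value function, the bracket at $s$ in (4) is at most $K(s,v)-Y(s)$. By hypothesis, this difference is zero unless $K(s,v)<\gamma$ or $R(u,s)\le K(u,s)<\gamma$. Hence each of the at most $SAH$ terms of the sum is at most $N\gamma$. **Q.E.D.**

### 3.3 Definition of the Hierarchy

For $i=0,\dots,G$, fix a threshold $M_i\in[U^i,2U^i]$. A *grid function* on a layer is a function that is constant on cells and whose values are multiples of $U^{-G}$ in $[0,1]$.

**Definition 4.** The *features* of a state $u$ are the following numbers, for every layer $h>|u|$:

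1. $\mathrm{val}(u,a,\chi)$, for every action $a$ and every grid function $\chi$ on layer $h$;
2. $\sum_{|v|=h}\beta(u,v)\chi(v)$, for every grid function $\chi$ on layer $h$;
3. $\beta(u,B_u)=\sum_{v\in B_u}\beta(u,v)$, for every $N\in\{1,U,\dots,U^G\}$ and every $i$, where
$$B_u=\{v:\ |v|=h,\ \ \beta(u,v)>0,\ \ W_N(u,v)\ge M_i\,\beta(u,v)\}.$$

The third kind of feature measures how often the probe reaches a state whose game value greatly exceeds its probability under the probe.

**Definition 5.** Let $\bar q=S(2S+1)$. A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_{\bar q}$, each with its own reference policies and thresholds, satisfying two conditions. First, $\mathcal P_{q+1}$ refines $\mathcal P_q$. Second, for any two states in the same cell of $\mathcal P_{q+1}$, corresponding features at level $q$ differ by at most $U^{-G}$.

We write $F_q$, $R_q$, and $\beta_q$ for the kernels at level $q$. The *rarity* of a state is
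$$\kappa(u)=-\log_U F_{\bar q}(o,u).$$
By (1), $F_q(u,v)\ge U^{-k}$ implies $\kappa(v)\le\kappa(u)+k$.

A learner can only train its reference policies on states that it visits. The following condition allows for this.

**Definition 6.** A hierarchy is *valid* if, at every level $q$,
$$\kappa(u)\le G\ \text{ and }\ F_q(u,v)\ge U^{-G}\quad\Longrightarrow\quad R_q(u,v)\ge U^{-2}F_q(u,v). \tag{6}$$

Under the same hypotheses, (2) gives $\beta_q(u,v)\ge U^{-3}F_q(u,v)$.

## 4 A Bounded Number of Levels Is Sufficient

This section proves that the last partition supports exploration.

**Theorem 2.** *In a valid hierarchy, every state $v$ with $K(o,v)\ge U^{-4}$ satisfies $F_{\bar q}(o,v)\ge U^{-G}$.*

The games are informative on clean pairs. We therefore begin by showing that a sufficiently severe lock has a clean lock inside it.

### 4.1 Finding a Clean Lock

Throughout this subsection the partition is fixed.

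**Lemma 3 (Spine).** *If $|u|<|v|$ and $K(u,v)>0$, there is a path from $u$ to $v$ on which every step $(s,s')$ satisfies*
$$K(u,s)\,K(s,s')\,K(s',v)\ge K(u,v)/U .$$

**Proof:** Run a policy attaining $K(u,v)$. The probability that it traverses $(s,s')$ and ends in $v$ is at most the left-hand side. There are at most $HS^2<U$ possible steps. Hence the trajectories that end in $v$ and use a step violating the inequality have total probability less than $K(u,v)$. **Q.E.D.**

We call such a path a *spine*.

**Lemma 4.** *Let $e\ge1$ and $r\ge2$, and put $\Lambda(e,r)=(e+1)(r+2)$. Inside every $(e,\Lambda(e,r))$-lock $(s,z)$ there is a $(2,r)$-lock $(u,v)$ with $F(s,u)\ge U^{-\Lambda(e,r)}$.*

**Proof:** Set $u_0=s$. Given $u_i\ne z$, follow a spine from $u_i$ to $z$. Let $u_{i+1}$ be the first state on it that equals $z$ or satisfies $K(u_{i+1},z)\ge U\,K(u_i,z)$, and let $v_i$ be its predecessor. Since $K(s,z)\ge U^{-e}$, the process reaches $z$ within $e+1$ stages.

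We have $K(v_i,u_{i+1})K(u_{i+1},z)\le K(v_i,z)<U\,K(u_i,z)$. The spine inequality therefore gives
$$K(u_i,v_i)\ge U^{-2},\qquad F(v_i,u_{i+1})=K(v_i,u_{i+1})\ge\frac{K(u_i,z)}{U\,K(u_{i+1},z)} .$$
The product of the bounds on the right telescopes, and it is at least $U^{-2e-1}$. If $F(u_i,v_i)\ge U^{-r}$ held for every $i$, then (1) would give $F(s,z)\ge U^{-\Lambda(e,r)}$, a contradiction. Take the first $i$ for which it fails. Applying (1) to the earlier stages gives the bound on $F(s,u_i)$. **Q.E.D.**

**Lemma 5 (Clean Lock).** *For every $r\ge3$ there is an integer $\rho=\rho(r)\ge r$, depending only on $r$ and $S$, with the following property. Inside every $(r,\rho)$-lock $(s,z)$ there is a $(3,r)$-lock $(u,m)$ that is $(r,\rho)$-clean and satisfies $F(s,u)\ge U^{-\rho}$.*

**Proof:** Define $r_1=r$ and $r_{i+1}=\Lambda(r,2r_i+3)$, and let $\rho=2\sum_{i\le2S+2}r_i$. Stage $i$ of the construction begins with an $(r,r_{i+1})$-lock $(s_i,z_i)$, where $(s_1,z_1)=(s,z)$.

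By Lemma 4, there is a $(2,2r_i+3)$-lock $(u_i,v_i)$ inside it with $F(s_i,u_i)\ge U^{-r_{i+1}}$. Fix a spine from $u_i$ to $v_i$. Each of the three factors in the spine inequality is at least $U^{-3}$. Let $m_i$ be the first state on the spine with $F(u_i,m_i)<U^{-r_i}$. Then $(u_i,m_i)$ is a $(3,r)$-lock.

Every spine state $p$ up to and including $m_i$ has $F(u_i,p)\ge U^{-r_i-3}$. By (1),
$$(p,v_i)\ \text{ is a }(3,r_i)\text{-lock}. \tag{7}$$
In particular, $|m_i|<|v_i|$.

If $(u_i,m_i)$ is $(r,r_{i+2})$-clean, we stop. Otherwise, among the locks that violate cleanliness, let $(s_{i+1},z_{i+1})$ be one that *ends earliest*. The pair $(u_i,s_{i+1})$ ends earlier still, so it is not such a lock. Hence $F(u_i,s_{i+1})\ge U^{-r_{i+2}}$.

Suppose that stage $2S+1$ is reached. The intervals $[\,|u_i|,|m_i|\,]$ are nested, so they have a layer in common. There are $S+1$ odd-numbered stages. Two of them, say $i$ and $k\ge i+2$, must have the same spine state $p$ in that layer.

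From stage $i$ we have $K(u_i,p)\ge U^{-3}$. From (7) at stage $k$, the pair $(p,v_k)$ is an $(r,r_{i+2})$-lock. Moreover,
$$|v_k|\le|m_{i+1}|<|v_{i+1}|\le|z_{i+1}| .$$
This contradicts the choice of $(s_{i+1},z_{i+1})$.

The construction therefore stops within $2S$ stages. Multiplying the bounds on $F$ along the way gives $F(s,u_i)\ge U^{-\rho}$. **Q.E.D.**

### 4.2 Wide Cells

We can now fix the constants. Let
$$q_n=(n-1)(2S+1),\qquad k_1=4,\qquad k_{n+1}=k_n+5S\,\rho(3k_n+22),\qquad G=2k_{S+1}.$$
They depend only on $S$, and $q_{S+1}=\bar q$.

**Definition 7.** A cell $D$ of $\mathcal P_{q_n}$ is *$n$-wide at layer $h$* if, for every $d\in D$ with $\kappa(d)\le G-k_n$, there are $n$ distinct states $z$ in layer $h$ with $F_{q_n}(d,z)\ge U^{-k_n}$.

Different members of $D$ may reach different sets of $n$ states. This freedom matters, because the learner may be unable to distinguish symmetric states.

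**Lemma 6.** *Consider a valid hierarchy, and let $1\le n\le S+1$. Suppose that $(u_0,v_0)$ is a $(4,k_n)$-lock at level $q_n$ and that $\kappa(u_0)\le G-k_n$. Then there is a state $d$ with $F_{q_n}(u_0,d)\ge U^{-k_n}$ whose cell is $n$-wide at some layer $h$ with $|d|<h\le|v_0|$.*

**Proof:** The proof is by induction on $n$. For $n=1$, take $d=u_0$ and $h=|u_0|+1$. Every state has a successor of probability at least $1/S$, so the cell of $d$ is 1-wide.

Assume the lemma for $n$, and let $(u_0,v_0)$ satisfy the hypotheses for $n+1$. Write
$$k=k_n,\qquad r=3k+22,\qquad\rho=\rho(r).$$

We proceed in at most $2S$ rounds, indexed by $q=q_{n+1}-1,\dots,q_n+1$. Round $q$ begins with an $(r,\rho)$-lock at level $q$. The first round begins with $(u_0,v_0)$. Each round will either find an $(n+1)$-wide cell or supply the lock for the next round.

Apply Lemma 5 to the lock of round $q$ to obtain a $(3,r)$-lock $(u,m)$ that is $(r,\rho)$-clean. Cleanliness implies
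$$|s|\le|m|\ \text{ and }\ K(u,s)\ge U^{-r}\quad\Longrightarrow\quad F_q(u,s)\ge U^{-\rho}. \tag{8}$$
The next round's lock will start at a state covered by (8). Each round therefore costs a factor of at most $U^{2\rho}$, and in every round the states covered by (8) satisfy
$$F_{q_{n+1}}(u_0,s)\ge U^{-4S\rho},\qquad\kappa(s)\le G-k. \tag{9}$$
In particular, (6) and the induction hypothesis can be applied at these states.

**Step 1: Locating an $n$-wide cell.** Prune a policy attaining $K(u,m)$ at threshold $U^{-4}$. Less than $U^{-3}$ is discarded, so $m$ survives. Let $v$ be an earliest surviving state with $F_q(u,v)<U^{-r}$.

The inflows of any layer sum to at most one, and $\mathrm{in}(v)\ge U^{-4}$. Hence every layer from $|u|$ to $|v|$ contains a surviving state $s$ with $K(s,v)\ge U^{-4}$. Applying this to layer $|v|-1$ shows that $F_q(u,v)\ge U^{-r-4}$.

Let $s$ be a latest surviving state such that $(s,v)$ is a $(4,k)$-lock at level $q_n$. There is such a state, because $u$ qualifies. The induction hypothesis gives a state $d$ whose cell $D$ in $\mathcal P_{q_n}$ is $n$-wide at a layer $h$, where $|s|\le|d|<h\le|v|$. Furthermore,
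$$K(u,d)\ge K(u,s)\,F_{q_n}(s,d)\ge U^{-k-4}.$$

Choose a surviving state $v'$ in layer $h$ with $K(v',v)\ge U^{-4}$. Since $v'$ is later than $s$, we have $F_{q_n}(v',v)\ge U^{-k}$. Equation (1) and the choice of $v$ now give
$$U^{-r-4}\le F_q(u,v')<U^{k-r}. \tag{10}$$

There are two cases, according to whether a cell policy of level $q$ can reach $D$ from $u$ with probability at least $U^{-k-4}/2$.

**Step 2: If it can, the cell of $u$ is $(n+1)$-wide.** In this case some state of $D$ has $F_q(u,\cdot)\ge U^{-k-5}$. By validity,
$$\beta_q(u,D)\ge U^{-k-8}. \tag{11}$$

Consider the set $B_u$ in layer $h$ defined by $N=U^{r+2}$ and the threshold $M=M_{r-k-5}$. Every surviving state before layer $h$ has $R_q(u,\cdot)\ge U^{-r-2}$. Lemma 2(a) gives $W_N(u,v')\ge U^{-4}$. Together with (10), this shows that $v'\in B_u$ and $\beta_q(u,v')\ge U^{-r-7}$.

Cleanliness and validity allow us to apply Lemma 2(b) with $\gamma=U^{-r}$ to every goal in layer $h$. The values $W_N(u,\cdot)$ on that layer therefore sum to at most $S(1+SAHU^2)\le U^3$. Thus
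$$U^{-r-7}\le\beta_q(u,B_u)\le U^3/M\le U^{-2k-14}. \tag{12}$$

Now let $\tilde u$ be any state in the same cell of $\mathcal P_{q+1}$ as $u$, with $\kappa(\tilde u)\le G-k_{n+1}$. The quantities in (11) and (12) are features. (If $|d|=|u|$, then $u$ and $\tilde u$ both belong to $D$, and no feature is needed for (11).) Hence
$$\beta_q(\tilde u,D)\ge\tfrac12U^{-k-8},\qquad\tfrac12U^{-r-7}\le\beta_q(\tilde u,B_{\tilde u})\le U^{-2k-13}. \tag{13}$$

By the first inequality, some $\tilde d\in D$ has $F_q(\tilde u,\tilde d)\ge U^{-k-9}$, and so $\kappa(\tilde d)\le G-k$. Since $D$ is $n$-wide, there are $n$ states $z$ in layer $h$ with $F_q(\tilde u,z)\ge U^{-2k-9}$. Each of them has $\beta_q(\tilde u,z)\ge U^{-2k-12}$, so by (13) none belongs to $B_{\tilde u}$.

On the other hand, (13) shows that $B_{\tilde u}$ contains a state $z$ with $F_q(\tilde u,z)\ge U^{-r-8}$. This is an $(n+1)$st state. The cell of $u$ in $\mathcal P_{q_{n+1}}$ is therefore $(n+1)$-wide at layer $h$. By (9), the lemma holds with $u$ in the role of $d$.

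**Step 3: If it cannot, there is a lock across which the partition changes.** Let $V$ and $Q$ be the optimal state and action values for the objective of being in $D$ at layer $|d|$. Then $V(u)\ge U^{-k-4}$.

Put $\gamma=U^{-k-5}$. Call a state $s$ with $|u|\le|s|\le|d|$ *near* if $K(u,s)\ge\gamma^2$. Since $\gamma^2\ge U^{-r}$, near states are covered by (8). Call a layer in this range *readable* by a partition if $V$ varies by at most $2SH\gamma$ over the near states of each cell. Layer $|d|$ is readable at every level from $q_n$ upward, because $D$ is a union of cells.

*Every layer in this range is readable by $\mathcal P_{q+1}$.* To see this, let $s$ be near, with $|s|<|d|$. Cleanliness and validity imply the hypothesis of Lemma 1 at $s$. Hence $\max_a\mathrm{val}(s,a,\mathbf 1_D)$, computed at level $q$, lies between $V(s)-SH\gamma$ and $V(s)$. This maximum varies by at most $U^{-G}\le\gamma$ within a cell of $\mathcal P_{q+1}$.

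Call the layers readable by $\mathcal P_{q-1}$ *cuts*. For $j<|d|$, let $j^+$ be the first cut after $j$.

*There is an $(r,\rho)$-lock $(s,z)$ at level $q-1$ such that $s$ is near, $|s|<|d|$, and $|z|\le|s|^+$.* Suppose there is not. For each cut $j$, choose a grid function $\chi_j$ of level $q-1$ that is within $3SH\gamma$ of $V$ on the near states.

Consider a state $s$ with $|s|<|d|$ and $K(u,s)\ge\gamma$, and let $\chi=\chi_{|s|^+}$. By (1), any policy started in $s$ reaches a state of layer $|s|^+$ that is not near with probability at most $S\gamma$. So $|Q^\chi(s,a)-Q(s,a)|\le4SH\gamma$. By our supposition and validity, Lemma 1 applies at $s$ at level $q-1$. Therefore
$$|\mathrm{val}(s,a,\chi)-Q(s,a)|\le5SH\gamma\qquad\text{for all }a .$$

In each cell of $\mathcal P_q$, choose an action that maximizes this feature for one representative of the cell. This defines a cell policy of level $q$. At each state just considered, its action $a$ satisfies $V(s)-Q(s,a)\le12SH\gamma$. The expected number of visits to states with $K(u,s)<\gamma$ is at most $SH\gamma$. Summing the losses over layers, we find that the policy reaches $D$ with probability at least
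$$V(u)-13SH^2\gamma\ge U^{-k-4}/2 .$$
This contradicts the assumption of the present case.

We pass the lock $(s,z)$ to the next round. No layer strictly between $|s|$ and $|z|$ is a cut, although every such layer is readable by $\mathcal P_{q+1}$. Hence
$$\mathcal P_{q+1}\text{ strictly refines }\mathcal P_{q-1}\text{ on every layer strictly between }|s|\text{ and }|z|. \tag{14}$$

**Step 4: Termination.** Suppose that all $2S$ rounds end in Step 3. The locks they produce are nested, and the last one has a layer strictly between its endpoints. Statement (14) holds at that layer for every round. Taking $q=q_n+1,\,q_n+3,\dots,\,q_n+2S-1$ gives $S$ successive strict refinements of a partition of at most $S$ states. This is impossible, so some round ends in Step 2. **Q.E.D.**

**Proof of Theorem 2:** If the conclusion fails for $v$, then $(o,v)$ is a $(4,k_{S+1})$-lock at level $\bar q$. Lemma 6 gives a state $d$ in an $(S+1)$-wide cell with $\kappa(d)\le k_{S+1}=G-k_{S+1}$. Then some layer contains $S+1$ distinct states, a contradiction. **Q.E.D.**

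## 5 A Learning Algorithm

We now construct a valid hierarchy from episodes. Every accuracy parameter in this section is the reciprocal of a polynomial, and there are polynomially many estimation steps in all. We can therefore choose the sample sizes so that all estimates succeed together with probability at least $3/4$. We argue on this event. A run that exceeds the size bounds proved below is aborted.

### 5.1 Names

The learner refers to cells by *names*. At level 0, all states of a layer have the same name. The name of a state at level $q+1$ consists of its name at level $q$ and its level-$q$ features. Each feature is rounded down to a grid of spacing $U^{-G}$ with a uniformly random shift. The cells are the sets of states in a layer that share a name, so the conditions of Definition 5 hold.

A cell policy or grid function is specified by a table indexed by names. The learner does not know which names occur, but there are at most $S$ in each layer. It draws $U(U^G+1)^S$ independent random tables for each layer, generating entries when they are first needed. Except with probability $(U^G+1)^Se^{-U}$, these include every grid function. The maps from cells to actions are obtained in the same way.

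Each threshold $M_i$ is drawn uniformly from $[U^i,2U^i]$ after the reference policies are fixed. The shifts are drawn last. There are polynomially many features. With probability at least $1-U^{-2}$ at each level, every feature is therefore an inverse-polynomial distance from its nearest grid point, and every ratio $W_N/\beta$ is such a distance from every threshold. We call these distances *margins*. Over the whole algorithm, all of these random choices succeed with probability at least $3/4$, and we condition on this as well.

Once the choices have been made, names are exact functions of the true state. Estimation error affects only our ability to recognize them.

**Lemma 7.** *Fix a level $q\le\bar q$, a layer $t$, any roll-in, and any inverse-polynomial $\eta$. With polynomially many episodes times $\log(2|\Phi|)$, the learner can do the following.*

*(a) Find a function of $x_t$ that equals the level-$q$ name of $s_t$ with probability at least $1-\eta$ under the roll-in.*

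*(b) Given a polynomial-size mixture of level-$q$ cell policies starting at $t$, find a policy on observations that can be coupled with it, after the roll-in, so that the trajectories differ with probability at most $\eta$.*

**Proof:** We first show that (a) implies (b) at the same level. Treat each component of the mixture separately. For $j=t,t+1,\dots$, learn the names of layer $j$ to accuracy $\eta/(H+1)$, using the policy constructed so far as the roll-in. Then extend that policy by applying the component's table to the learned name. The two trajectories agree until the first naming error.

Part (a) is trivial at level 0. Assume both parts at level $q$. Because of the margins and Markov's inequality, it suffices to estimate each level-$q$ feature with inverse-polynomial mean absolute error. By (b), we can execute the probes. By (a), we can evaluate $\chi(s_h)$ at the end of a probe.

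*Game values.* Define the *key* of a run to be $s_t$ for the value game and $(s_t,s_h)$ for the goal game. Given the key, the expected payoff (3) defines a game whose value $c^*$ is $\mathrm{val}$ or $W_N/\beta$, respectively. The payoff is bounded in absolute value by a polynomial $C$.

A *candidate* $\theta$ consists of a decoder $\phi\in\Phi$ and, for each possible decoded key, a number $c_\theta\in[-C,C]$ and admissible tables $w$ and $y$. The tables are indexed by layers and decoded state numbers. Let $\ell(\theta,\theta')$ be the payoff when $\theta$ supplies $w$ and $\theta'$ supplies $y$, each using its own decoder for the key and for the states.

Run the probe repeatedly after the roll-in. Let $\mathcal E$ range over the at most $S^4$ events that specify the decoded keys of two candidates. Accept $\theta$ if, for every $\theta'$ and every $\mathcal E$, the empirical means satisfy
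$$\widehat E\big[\mathbf 1_{\mathcal E}\,(\ell(\theta,\theta')-c_\theta)\big]\ge-\eta',\qquad\widehat E\big[\mathbf 1_{\mathcal E}\,(\ell(\theta',\theta)-c_\theta)\big]\le\eta'. \tag{15}$$

Each integrand is bounded by $2C$. It depends only on $j$, $b$, $\sigma$, $\chi(s_h)$, and the values of two decoders on $x_t,x_j,x_{j+1},x_h$. This tuple takes polynomially many values. We can estimate its distribution in $\ell_1$ for all $|\Phi|^2$ pairs of decoders. Taking the execution and naming errors small enough as well, we make every mean in (15) accurate to within $\eta'$ of its value under the exact probe.

Let $\theta^*$ consist of $\phi^*$, the true values $c^*$, and true saddle points. Condition on $g$ and on the true key. This determines the decoded key of any other candidate $\theta$. Composing the tables of $\theta$ with its decoder and with $g$ gives admissible tables on the true states. By the Independence Property, conditioning on $g$ does not change the distribution of the probe given its key. The saddle-point inequalities therefore give, under the exact probe,
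$$E\big[\mathbf 1_{\mathcal E}\,(\ell(\theta^*,\theta)-c^*)\big]\ge0,\qquad E\big[\mathbf 1_{\mathcal E}\,(\ell(\theta,\theta^*)-c^*)\big]\le0. \tag{16}$$

Thus $\theta^*$ is accepted. If $\theta$ is any accepted candidate, compare (16) with (15) for $\theta'=\theta^*$. Both $c_\theta$ and $c^*$ are constant on $\mathcal E$, so $P(\mathcal E)\,|c_\theta-c^*|\le2\eta'$. Summing over $\mathcal E$ gives
$$E|c_\theta-c^*|\le2S^4\eta'.$$

*The three kinds of features.* The value game gives the first kind. The second kind is a conditional mean given $s_t$, which is the special case of the argument above in which neither player has a choice. For the third kind, we first estimate $W_N/\beta$ from $(x_t,x_h)$ using the goal game. By the margin at $M_i$, this determines $\mathbf 1\{s_h\in B_{s_t}\}$ with any desired inverse-polynomial probability of error. We then estimate the conditional mean of this indicator.

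Each level makes polynomially many calls to the previous level, with accuracy tightened by a polynomial factor. There are only $\bar q$ levels, so the total cost is polynomial. **Q.E.D.**

Saddle-point estimation with weights and value functions is familiar from offline reinforcement learning (Jiang & Huang, 2020; Zhan et al., 2022). Conditioning on the first and last observations is the device of multistep inverse models (Lamb et al., 2023). Mhammedi et al. (2024) use randomized rounding to keep learned policies close to latent ones.

### 5.2 Reference Policies

The next construction adapts the path elimination of Efroni, Misra, et al. (2022) to cell policies.

**Lemma 8.** *Fix a level $q$, a layer $t$, and a roll-in that reaches each state $u$ with probability $\mu(u)$. With polynomially many episodes times $\log(2|\Phi|)$, the learner can find a mixture $R_t$ of at most $U$ cell policies such that, for $|u|=t$,*
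$$\mu(u)F_q(u,v)\ge U^{-2G-4}\quad\Longrightarrow\quad R_q(u,v)\ge U^{-2}F_q(u,v).$$

**Proof:** For a cell policy $\pi$ and a layer $h$, let $p^\pi$ be the joint distribution of $(s_t,s_h)$ when $\pi$ follows the roll-in. By the Independence Property, the distribution of $(\phi(x_t),\phi(x_h))$ is the image of $p^\pi$ under a stochastic matrix that does not depend on $\pi$. For $\phi^*$, this matrix is the identity. A stochastic matrix cannot increase either of the quantities
$$\|p^\pi-p^{\pi'}\|_1,\qquad\Big\|\Big(p^\pi-\sum_i p^{\pi_i}\Big)_+\Big\|_1 ,$$
which we call the *distance* and the *excess*. Each therefore equals the maximum over $\phi\in\Phi$ of its decoded version. Using Lemma 7(b), we can estimate both to within $\tau=U^{-2G-4}/(8(H+1))$.

Start with the empty policy at layer $t$. For $h=t+1,\dots,H$, extend every retained policy by every map from cells to actions. Retain a maximal subset whose estimated pairwise distances exceed $3\tau$. The true distances exceed $2\tau$, so at most $(2/\tau)^{S^2}$ policies are retained. Every discarded extension is within $4\tau$ of a retained one. Extending two policies by the same map cannot increase their distance. By induction, every cell policy is within $4H\tau$ of a retained policy.

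For each $h$, we now select a short list from the retained policies. As long as one of them has estimated excess greater than $3\tau$ over the list, add it. Let $\Sigma$ denote the sum of the distributions on the list. The added policy exceeds $\Sigma$ by more than $\tau/S^2$ in some entry. In that entry, $\Sigma+\tau/S^2$ was less than one, and it now doubles. Hence the list has at most $S^2(1+\log_2(S^2/\tau))$ members. By the choice of $U$, all the lists together have at most $U$ members.

At termination, every cell policy satisfies $p^\pi\le\Sigma+4(H+1)\tau$ in every entry. Under the hypothesis of the lemma, this gives $\Sigma(u,v)\ge\mu(u)F_q(u,v)/2$. Extend the listed policies arbitrarily to the final layer, and let $R_t$ be their uniform mixture. Then $R_q(u,v)\ge F_q(u,v)/(2U)$. **Q.E.D.**

### 5.3 The Complete Algorithm

Validity requires the reference policies of every level to work from states that perhaps only the final level can reach. We meet this requirement by rebuilding the hierarchy several times, as shown in Table 1.

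**Table 1: The exploration algorithm.**

```
1  Ψ := { the policy that chooses actions uniformly at random }
2  repeat SH + 1 times
3      μ := the uniform mixture of the policies in Ψ
4      for q = 0, ..., S(2S+1)
5          learn the level-q reference policies with roll-in μ   (Lemma 8)
6          if q < S(2S+1), define the names of level q + 1       (Section 5.1)
7      implement the final level's reference policy for layer 0,
           with error at most U^(-G-6), and add it to Ψ          (Lemma 7)
8  return Ψ
```

**Proof of Theorem 1:** Call a state *visited* if some policy in $\Psi$ reaches it with probability at least $U^{-G-3}$. Consider one pass through the outer loop. Since $\mu(o)=1$, the new policy reaches every state of rarity at most $G$ with probability at least $U^{-G-2}-U^{-G-6}$. All such states are therefore visited after the pass.

Apart from $o$, there are at most $SH$ states. In some pass, then, every state of rarity at most $G$ was already visited beforehand. In that pass these states have $\mu(u)\ge U^{-G-4}$, so the hierarchy is valid by Lemma 8, and Theorem 2 applies.

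It follows that the uniform mixture of the final list $\Psi$ can be coupled, with error at most $U^{-G-6}$, to a *latent* policy whose state probabilities $\mu^\circ$ satisfy
$$K(o,s)\ge U^{-4}\quad\Longrightarrow\quad\mu^\circ(s)\ge U^{-G-3}. \tag{17}$$

It remains to optimize the reward. We use policy search by dynamic programming (Bagnell et al., 2003), with the decision-list update of Globus-Harris, Kearns, and Roth (2022) and Tosh and Hsu (2022). Let $\omega=U^{-G-5}$. We construct $\hat\pi_h$ for $h=H,\dots,1$.

Roll in with the mixture, choose $a_h$ uniformly, and then follow $\hat\pi$. Let $Z$ be the reward collected from layer $h$ onward. The score of a rule $\lambda$ from observations to actions is the empirical mean of $A\,\mathbf 1\{a_h=\lambda(x_h)\}Z$. Start with a constant rule. As long as a modification of the form "if $\phi(x)=i$, choose $a$" raises the score by more than $\omega$, make it. Let $\hat\pi_h$ be the resulting rule.

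Scores lie in $[0,AH]$, so every rule considered is a decision list of length at most $AH/\omega+1$. Polynomially many episodes times $\log(2|\Phi|)$ make the scores of all such lists accurate to within $\omega$. Replacing the roll-in by its latent counterpart changes an expected score by at most $HU^{-G-6}\le\omega/2$. Under the latent roll-in, therefore, no modification improves $\hat\pi_h$ by more than $4\omega$.

For fixed $g$, the policy $\hat\pi$ is a Markov policy on the true states. Let $\Delta(s,a)$ be its advantage function, averaged over $g$. Under a latent roll-in, $s_h$ is independent of $g$. The modification that uses $\phi^*$ to choose $a$ in state $s$ therefore shows that
$$\mu^\circ(s)\,\Delta(s,a)\le4\omega .$$
By (17), $\Delta(s,a)\le4U^{-2}$ whenever $K(o,s)\ge U^{-4}$. At all other states, $\Delta(s,a)\le H$.

Let $\pi^*$ be an optimal latent policy. Apply the performance difference identity (Kakade & Langford, 2002) for each $g$, and then average. This gives
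$$J^*-J(\hat\pi)=\sum_{h=1}^HE^{\pi^*}\big[\Delta(s_h,a_h)\big]\le4HU^{-2}+SH^2U^{-4}\le\epsilon/2 .$$

One run succeeds with probability at least $1/2$. Perform $O(\log(2/\delta))$ independent runs, estimate the value of each returned policy to within $\epsilon/4$, and keep the best. The total number of episodes is $U^{c}\log(2|\Phi|)\log(2/\delta)$, where $c$ depends only on $S$. Since $G$ also depends only on $S$, this has the stated form. **Q.E.D.**

## 6 Discussion: The Price of a Horizon-Independent Exponent

The proof uses the bound on the number of states in three places. Lemma 5 counts the spines that can pass through one layer. Step 4 of Lemma 6 counts the refinements of one layer. The induction on $n$ counts the states that can be reached in one layer. None of these counts involves the length of an interval, which is why the horizon does not enter the exponent.

The price is that each count requires a new range of probability scales. The recurrence in Section 4.2 gives $k_{n+1}=k_n^{O(S)}$, and hence $f(S)\le\exp(S^{O(S)})$. We have not tried to optimize this. When resets are available, or when the dynamics are nearly deterministic, the earlier algorithms have a much better dependence on $S$. Our algorithm also searches over $\Phi$, so the theorem bounds the number of episodes and makes no claim of computational efficiency.

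In return, the theorem needs no lower bound on reachability, no action gap, and no separation between states. Nor does the learner recover $\phi^*$: symmetric states may keep the same name at every level. The exploration phase does not use rewards, so its output can be reused for any later reward function.

## 7 Concluding Remarks

We have shown that Ex-BMDPs with any fixed number of endogenous states per layer can be learned from polynomially many ordinary episodes, assuming only that the decoder class contains the true decoder. The result covers arbitrary stochastic, time-varying dynamics and arbitrary temporal correlation in the noise.

Whether a single polynomial in $S$, $A$, $H$, $1/\epsilon$, and $\log|\Phi|$ suffices remains open. Theorem 1 shows that any superpolynomial lower bound must use a number of endogenous states that grows without bound.
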